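# Off-Policy Evaluation for Absorbing MDPs under Silent Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for evaluating a policy from truncated episodes assume that the data show whether each episode was absorbed or cut off. We study what happens when they do not. Every episode is recorded up to a level $H$. After that, the recording may stop at an independent time with unknown law, and a stop looks exactly like absorption. Consider an absorbing Markov decision process (MDP) with $n$ states, expected absorption times at most $\tau$, and a bounded occupancy ratio. When $2n\le H\le\tau\le e^nH$ and the number $m$ of episodes exceeds a polynomial threshold, we prove that the minimax mean squared error (MSE) has order $n\tau^4/(H^2m)$. The usual rate $\tau^2/m$ returns once $H$ has order $\tau\ln n$. Discarding the ambiguous steps instead costs a factor exponential in $n$. The main tool is a sharp inequality that limits how well a function of the state of a Markov chain can imitate a function of time.

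## 1. Introduction

Off-policy evaluation (OPE) estimates the return of a target policy from data generated by a behavior policy. Marginalized importance sampling does this through ratios of occupancy measures (Liu et al., 2018; Uehara et al., 2020). Li, Li and Wu (2023) carried the approach over to undiscounted absorbing MDPs. Their algorithm, MWLA, takes episodes truncated at a level $H$, and their analysis asks how large $H$ should be.

Their data show why each record ends. Many logs do not. A dialog may end because the task is complete or because the connection is lost. A medical record may end with the patient's recovery or with a change of provider. The original Gym interface reported termination and time limits through a single flag (see Towers et al., 2024). We call this *silent truncation*, and ask how much accuracy it costs.

The first difficulty is confounding. Li, Li and Wu observe that an absorption probability acts as an unknown discount factor. Truncation at a constant rate acts in the same way. One can avoid the confusion by cutting every record at a level $H$ up to which it is known to be reliable, but this can require exponentially many episodes.

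The second difficulty arises if the later steps are kept. Absorption depends on the state and truncation depends on the time, so the two can be separated only to the extent that the state fails to determine the time. We therefore need to know how good a clock an arbitrary chain with $n$ states can be.

We answer this question up to an absolute constant and derive matching upper and lower MSE bounds. The table summarizes the results for $2n\le H\le\tau\le e^nH$, a bounded occupancy ratio and large $m$.

| Data | Worst-case MSE |
|---|---|
| Whole records, reason for ending known | $\tau^2/m$ (standard asymptotics) |
| Whole records, reason unknown | $n\tau^4/(H^2m)$ (Theorems 4.1 and 4.2) |
| Records cut at $H$ | at least of order $\tau^2\min\{1,(\tau/(eH))^{n-1}/m\}$ (Theorem 4.3) |

Section 2 gives the model. Section 3 presents the inequality and the estimator, and Section 4 the MSE bounds. Section 5 discusses earlier work and Section 6 concludes. The proofs are in the Appendix.

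## 2. Basic setting

The MDP has a set $\mathcal S_0$ of $n\ge2$ non-absorbing states, an absorbing state $\xi$, a finite action set $\mathcal A$, a transition kernel $P$ and an initial law $\mu$. We write $x=(s,a)$ for a pair in $\mathcal S_0\times\mathcal A$. Given $x$, the reward lies in $[0,1]$, has mean $R(x)$, and is independent of the next state. The absorption time is $T=\min\{t:s_t=\xi\}$. Put
$$PF(x)=\sum_{s'\in\mathcal S_0}P(s'|x)F(s'),\qquad \gamma(x)=P(\mathcal S_0|x).$$

The target policy $\pi_e$ and the behavior policy $\pi_b$ are stationary. Let $V$ be the value function of $\pi_e$, and let $d_e(x)$ and $d_e(s)$ be its expected numbers of visits. The quantity to be estimated is
$$R_{\pi_e}=\mathrm E_{\mu,\pi_e}\sum_{t<T}r_t=\sum_xd_e(x)R(x).$$

Each episode of $\pi_b$ comes with an independent level $L\in\{H,H+1,\dots,\infty\}$. Its *record* is
$$(x_t,r_t),\qquad 0\le t\le (T-1)\wedge L.$$
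We observe $m$ independent records. We know $H$, $\mu$ and $\pi_e$. We do not know $P$, the reward laws, $\pi_b$ or the law of $L$.

The *outcome* $o_t$ of a recorded step is $s_{t+1}$ if the record continues, and a symbol $\dagger$ otherwise. Let $G_t=\mathrm P(L\ge t)$ and $g_t=G_{t+1}/G_t$, with the convention $0/0=0$ here and below. Given that step $t$ is recorded with pair $x$,
$$\mathrm P(o_t=s')=g_tP(s'|x)\quad(s'\in\mathcal S_0),\qquad \mathrm P(o_t=\dagger)=1-g_t\gamma(x).\tag{2.1}$$
For $t<H$ we have $g_t=1$, so $\dagger$ means absorption. For $t\ge H$ it is ambiguous.

With $p_t(x)=\mathrm P_{\mu,\pi_b}(x_t=x)$, define
$$y_t(x)=G_tp_t(x),\qquad z_t(x)=y_t(x)g_t\gamma(x),\qquad d_G(x)=\sum_tG_{t+1}p_t(x).$$
Thus $y_t(x)$ is the probability of recording $x$ at time $t$, and $z_t(x)$ is the probability that the record also continues. The measure $d_G$ is the occupancy measure of the steps before $L$.

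**Assumption 2.1.** For an integer $\tau$, we have $\mathrm E_{s,\pi}T\le\tau$ for all $s\in\mathcal S_0$ and $\pi\in\{\pi_b,\pi_e\}$.

**Assumption 2.2.** We have $d_e(x)\le C_w\,d_G(x)$ for all $x$.

These correspond to Assumptions 2.1 and 4.1 of Li, Li and Wu, with the ratio taken relative to the recorded steps. An *instance* consists of $P$, the reward laws, $\pi_b$ and the law of $L$. Let $\mathcal I$ be the class of instances satisfying both assumptions. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Remark 2.1.** If $H\ge n$, every pair reachable under $\pi_b$ can occur before time $H$, so $R_{\pi_e}$ is identified.

This fails for $H<n$. Let the chain move deterministically from state $1$ to state $n$, with unit rewards. In one instance it then stays at $n$ with probability $q^2$ per step, and there is no truncation. In another it stays with probability $q$, and $g_t=q$ for $t\ge n-1$. The records have the same law, but the returns differ by $q/(1-q^2)$. If $\tau\ge2n$, $C_w\ge3$ and $q=1-2/\tau$, both instances lie in $\mathcal I$ and the difference is at least $\tau/6$.

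## 3. Weight learning under silent truncation

From now on assume $2n\le H\wedge\tau$, and put
$$\Lambda=\frac{\sqrt n\,\tau}{H\wedge\tau},\qquad H_0=(H-\tau)_+.$$

Suppose that we add $u(x)$ to $\ln\gamma(x)$ and subtract $f_t$ from $\ln g_t$. The return responds to $u$. By (2.1), the data respond only to $u(x)-f_t$. Our first theorem limits the possible cancellation.

**Theorem 3.1.** There is an absolute constant $C_0\ge1$ with the following property. Under Assumption 2.1, for every law of $L$, every function $u$, and every sequence $f$ with $f_t=0$ for $t<H$,
$$\sum_{t\ge H_0}\sum_x z_t(x)|u(x)|\le C_0\Lambda\sum_{t\ge H_0}\sum_x z_t(x)|u(x)-f_t|.\tag{3.1}$$
The same inequality holds with both sums taken over all $t\ge0$.

No irreducibility, aperiodicity or lower bound on transition probabilities is needed. The next example shows that the factor $\Lambda$ is sharp for $H\le\tau$.

**Example 3.1.** Let all actions have the same effect, and start at state $1$. At every step the chain survives with probability $q=1-1/\tau$. Given survival, it moves from $i<n$ to $i+1$ with probability $\alpha=(n-1)/t_0$, where $t_0=55H$, and otherwise stays where it is.

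Let $N$ be the time at which the same chain without absorption reaches $n$. It is a sum of $n-1$ independent geometric variables, with mean $t_0$ and variance at most $t_0^2/(n-1)$. Take $L=\infty$, $u=\mathbf 1\{s=n\}$ and $f_t=\mathbf 1\{t\ge t_0\}$. For $H\le\tau$, the sum on the left of (3.1) is $\tau\,\mathrm Eq^{N+1}\ge c\tau$. The sum on the right is at most $\mathrm E|N-t_0|\le CH/\sqrt n$.

The dual form of Theorem 3.1 supplies the weights. Define
$$w(x)=\frac{d_e(x)}{d_G(x)},\qquad v(x)=\frac{d_e(x)}{\sum_ty_t(x)},\qquad \bar V(x)=\frac{PV(x)}{\gamma(x)}.$$
Then $0\le v\le w\le C_w$ and $0\le\bar V\le\tau$.

**Theorem 3.2.** For every instance in $\mathcal I$ there are weights $\omega_t(x)$ such that
$$\sum_tG_{t+1}p_t(x)\omega_t(x)=d_e(x)\bar V(x)\quad\text{for all }x,\tag{3.2}$$
$$\sum_xp_t(x)\gamma(x)\omega_t(x)=0\quad\text{for all }t\ge H.\tag{3.3}$$
They satisfy $|\omega_t|\le C_w\tau$ for $t<H_0$, and $|\omega_t|\le C_0C_w\tau\Lambda$ for $t\ge H_0$.

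Equation (3.2) is a balance condition of the kind used by MWLA. Equation (3.3) removes the first-order effect of an error in the truncation law. To meet both, we let the weights depend on time and take either sign.

For each $I\in\mathcal I$, fix such weights and set
$$\phi_I(t,x,r,o)=v(x)\big(r-R(x)\big)+w(x)\mathbf 1_{\{o\ne\dagger\}}\big(V(o)-\bar V(x)\big)+\omega_t(x)\big(\mathbf 1_{\{o\ne\dagger\}}-g_t\gamma(x)\big).$$

Replace each observed reward $r$ by an independent Bernoulli variable with mean $r$. This leaves $R$ unchanged. Let $\nu_I(t,x,r,o)$ be the probability under $I$ that step $t$ is recorded and equals $(x,r,o)$. For two such arrays, let
$$D(\nu,\nu')^2=\sum_{t,x,r,o}\big(\sqrt\nu-\sqrt{\nu'}\big)^2.$$

The estimator is built in three steps.

1. Form the empirical array $\hat\nu$ from the first $\lfloor m/2\rfloor$ records.
2. Choose a pilot instance $\hat I\in\mathcal I$ that minimizes $D(\hat\nu,\nu_{\hat I})$ to within $1/m$.
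3. Correct its return with the remaining records:
$$\hat R_m=R_{\pi_e}(\hat I)+\frac1{\lceil m/2\rceil}\sum_{i>\lfloor m/2\rfloor}\ \sum_t\phi_{\hat I}(t,x^i_t,r^i_t,o^i_t).$$

The estimator uses $\tau$ and $C_w$. Since $\hat\nu$ takes countably many values, the choices above are measurable.

## 4. MSE bounds for the estimated return

**Theorem 4.1.** Let $2n\le H\wedge\tau$ and $m\ge2$. For every $\mu$, every $\pi_e$ and every instance in $\mathcal I$,
$$\mathrm E(\hat R_m-R_{\pi_e})^2\le C\,\frac{C_w^2\tau^2}{m}\left(1+\frac{n\tau^2}{H^2}e^{-H/(4\tau)}+\frac{n|\mathcal A|^2\tau^{10}\ln^2(m\tau)}{m}\right).$$

**Theorem 4.2.** Let $2n\le H\wedge\tau$, $\tau\le e^nH$, $C_w\ge4$ and $m\ge n\tau^2$. Let $\mu$ be a point mass. Then every estimator $\hat R$ satisfies
$$\sup_{\mathcal I}\mathrm E(\hat R-R_{\pi_e})^2\ge c\,\frac{\tau^2}{m}\left(1+\frac{n\tau^2}{H^2}e^{-CH/\tau}\right).$$
This holds even if the rewards are known and it is known that $\pi_b=\pi_e$.

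Fix $C_w\ge4$ and suppose that $m\ge n|\mathcal A|^2\tau^{10}\ln^2(m\tau)$. For the worst initial law, the two theorems give
$$\inf_{\hat R}\sup_{\mathcal I}\mathrm E(\hat R-R_{\pi_e})^2\asymp\frac{n\tau^4}{H^2m}\qquad\text{when }2n\le H\le\tau\le e^nH.$$

They also locate the level at which silence becomes harmless. If $H\ge4\tau\ln n$, the minimax MSE has order $\tau^2/m$. If $\tau\le H\le c\tau\ln n$, it is larger by a factor that grows as a power of $n$.

**Remark 4.1.** Suppose that the flag $\mathbf 1\{T\le L\}$ is observed. The usual delta-method calculation gives the tabular plug-in estimator the asymptotic variance
$$\sum_x\frac{d_e(x)^2}{d_G(x)}\mathrm{Var}\big(r+V(s')\mid x\big)\le 4C_w\tau^2,$$
where the inequality follows from (B.6) below. In the range where our bounds match, losing this one bit per episode therefore multiplies the required number of episodes by a factor of order $n\tau^2/H^2$.

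The alternative is to cut all records at $H$, which produces the data on which MWLA operates.

**Theorem 4.3.** Let $2n\le H\wedge\tau$ and $C_w\ge1$, and let $\mu$ be a point mass. Suppose that $\hat R$ uses only the entries $(x_t,r_t)$ with $t\le H$. Then, for $1\le k\le n-1$,
$$\sup_{\mathcal I}\mathrm E(\hat R-R_{\pi_e})^2\ge c\tau^2\Big(\frac k{k+1}\Big)^{2(n-1)}\min\left\{1,\ \frac1m\Big(\frac{(n-1)\tau}{ekH}\Big)^{n-1}\right\}.$$

**Remark 4.2.** The choice $k=n-1$ gives the last row of the table in Section 1. The choice $k=1$ shows that, as $m\to\infty$, the coefficient of $\tau^2/m$ is exponential in $n$ unless $H\ge cn\tau$. Keeping the ambiguous steps thus lowers the required level from at least order $n\tau$ to order $\tau\ln n$.

## 5. Connections to related work

The closest work is Li, Li and Wu (2023). Under realizability and an exponential moment condition with exponent $\lambda_0$, they bound the MSE of MWLA by a constant multiple of $e^{-2\lambda_0H}+\ln^3m/m$. Yin et al. (2022) study tabular OPE for stochastic shortest paths. Poiani et al. (2023) choose truncation levels for Monte Carlo estimation under a budget. Pardo et al. (2018) show that mishandling time limits harms learning. In all these works, the learner can tell truncation from termination. To our knowledge, no rate was previously known when it cannot.

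Survival analysis has long considered missing failure indicators (Dinse, 1982; van der Laan and McKeague, 1998). There the indicator is observed for some subjects throughout the time range of interest. Here it is never observed after $H$.

On a logarithmic scale, (2.1) is a discrete analogue of the additive hazards model (Lin and Ying, 1994). It is also a two-way layout in time and state. That the precision of such a layout depends on the connectivity of a bipartite graph is known from Jochmans and Weidner (2019). Theorem 3.1 shows that, for $H\ge 2n$, the Markov property alone forces this graph to be well connected, and it determines the worst case. The correction step in our estimator is the standard one-step method with sample splitting (Schick, 1986; see Kallus and Uehara, 2022, for OPE).

The limits of Markov clocks are classical for absorption times. Aldous and Shepp (1987) proved that the Erlang law has the smallest coefficient of variation among phase-type laws of a given order. O'Cinneide (1991) strengthened this to majorization. Example 3.1 is a discrete Erlang clock, and Lemma A.2 is a quantile version of the Aldous–Shepp bound. Its proof uses the standard loop-erasure decomposition (Lawler and Limic, 2010, Chapter 9).

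Lemma A.1 is a discrete, cumulative version of the steepest increase property (O'Cinneide, 1999; Yao, 2002). It is also related to the surprise bound of Norris, Peres and Zhai (2017). Theorem 3.1 requires more than these bounds on a single distribution, because the chain may enter and leave a set of states repeatedly and the set of times is arbitrary.

## 6. Conclusions and discussions

Once $H\ge2n$, silent truncation has a polynomial cost. We have determined its dependence on the number of states, the absorption time and the guaranteed level.

Several limitations remain. The bounds do not match in $C_w$, and the second-order term in Theorem 4.1 has not been optimized. The pilot fit is nonconvex, and we make no claim about computation. We have not determined the exact rate for $n\le H<2n$, for $\tau<2n$ or for $\tau>e^nH$. Finally, some restriction on the truncation mechanism is necessary, since silent stopping that depends on the state can be confounded with absorption at every time after $H$.

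# Appendix

## A. Proofs of the theorems in Section 3

### A.1. Two lemmas

In both lemmas, $\Pi$ is an $n\times n$ substochastic matrix with spectral radius less than one, $\varphi\ge0$ is a vector, and $a_t=\mu\Pi^t\varphi$.

**Lemma A.1.** We have $(t+1)a_t\le n\sum_{j\le t}a_j$. In particular, $a_t\le(2n/H)\sum_{j<t}a_j$ for $t\ge H\ge2n$.

*Proof.* Let $h_i(s)$ be the probability that the first visit to $s$ occurs at time $i$. Then $\mu\Pi^j(s)\le\sum_{i\le j}h_i(s)$, so
$$(t+1)a_t=\sum_s\sum_{j=0}^t\mu\Pi^j(s)\,\Pi^{t-j}\varphi(s)\le\sum_s\sum_{i+l\le t}h_i(s)\,\Pi^l\varphi(s).$$
For fixed $s$, the terms with $i+l=j$ give the contribution to $a_j$ of the paths that visit $s$. Their sum is at most $a_j$, which proves the first claim. The second follows from $t+1-n\ge H/2$. ∎

**Lemma A.2.** Suppose that $\sum_ta_t>0$, and that at least nine tenths of this sum comes from $t\in[t_0,t_0+k]$, where $k\ge1$. Then $t_0-n\le3k\sqrt n$.

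*Proof.* Split a path at its last visit to its initial state $\eta_1$. Split the remainder at its last visit to the next state $\eta_2$, and continue in this way. This represents the path uniquely by distinct states $\eta_1,\dots,\eta_j$ and, at each $\eta_i$, a closed path that avoids $\eta_1,\dots,\eta_{i-1}$.

Let $F_i$ be the generating function of first returns to $\eta_i$ that avoid those states. The closed paths have generating function $1/(1-F_i)$, and $F_i(1)<1$. Hence the normalized sequence $(a_t)$ is a mixture of laws with characteristic functions
$$\chi(\theta)=e^{\mathrm i(j-1)\theta}\prod_{i=1}^j\frac1{1+\zeta_i(\theta)},\qquad \zeta_i(\theta)=\frac{F_i(1)-F_i(e^{\mathrm i\theta})}{1-F_i(1)},\qquad j\le n.$$
One of these laws gives mass at least $0.9$ to $[t_0,t_0+k]$. For that law and $0\le\theta\le1/k$,
$$\mathrm{Re}\big(e^{-\mathrm i\theta(t_0+k/2)}\chi(\theta)\big)\ge0.9\cos\tfrac12-0.1>0.68.\tag{A.1}$$

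Since $\mathrm{Re}\,\zeta_i\ge0$, the angle $\alpha_i=-\mathrm{Arg}(1+\zeta_i)$ is continuous in $\theta$ and lies in $(-\pi/2,\pi/2)$. Moreover,
$$|1+\zeta_i|^{-1}\le\cos\alpha_i\le e^{-\alpha_i^2/2}.$$
So (A.1) gives $\sum_i\alpha_i^2<1$, and therefore $|\sum_i\alpha_i|\le\sqrt n$.

The continuous function $(j-1-t_0-k/2)\theta+\sum_i\alpha_i(\theta)$ vanishes at zero, and its cosine is positive by (A.1). It therefore stays above $-\pi/2$. At $\theta=1/k$ this gives $(t_0-n)/k\le\sqrt n+\pi/2\le3\sqrt n$. ∎

### A.2. Proof of Theorem 3.1

All probabilities refer to $\pi_b$. The version summed over all $t$ follows from (3.1), because $f_t=0$ for $t<H_0$.

**Step 1: reductions.** By restarting the chain at time $H_0$, we may assume $H\le\tau$ and $H_0=0$. Both sides are linear in the law of $L$, so we may take $L\le\infty$ deterministic. Replacing $u,f$ by $|u|,|f|$ and integrating over level sets, we may take $u=\mathbf 1_A$ and $f=\mathbf 1_B$ with $B\subset[H,\infty)$.

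Let $\mathcal C_t=\{t<L,\ T>t+1\}$ and $S_t=\mathrm P(\mathcal C_t)=\sum_xz_t(x)$. The sequence $S_t$ is nonincreasing, and Assumption 2.1 gives
$$\sum_{j\ge t}S_j\le\tau S_t.\tag{A.2}$$
The sum on the right of (3.1) is
$$\mathcal E=\sum_t\mathrm E\big[|\mathbf 1_A(x_t)-\mathbf 1_B(t)|;\ \mathcal C_t\big].$$
It is minimized by $B=\{t\ge H:z_t(A)>S_t/2\}$, so we make this choice. The left side of (3.1) is at most $\mathcal E+Y$, where $Y=\sum_{t\in B}S_t$. It remains to prove $Y\le C\Lambda\mathcal E$, and we may assume that $B$ is nonempty.

**Step 2: the first time in $B$.** Let $t_*=\min B$, and note that $t_*<L$. Lemma A.1, with $\varphi(s)=\sum_a\pi_b(a|s)\gamma(s,a)\mathbf 1_A(s,a)$, gives
$$S_{t_*}\le2z_{t_*}(A)\le\frac{4n}H\sum_{t<t_*}z_t(A)\le\frac{4n}H\mathcal E.\tag{A.3}$$
Put $k=\lfloor H/(10\sqrt n)\rfloor$. If $k<6$, then $2n\le H<60\sqrt n$, so $\sqrt n<30$. In that case (A.2) and (A.3) give $Y\le120\Lambda\mathcal E$. Assume from now on that $k\ge6$.

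**Step 3: replacing $B$ by intervals.** For a sequence $b$, define
$$\Psi_t(b)=\max_{0\le i<k}\ \frac1k\sum_{j=0}^{k-1}b_{t+i+j}.$$
Then $|\Psi_t(b)-\Psi_t(b')|\le k^{-1}\sum_{j<2k}|b_{t+j}-b'_{t+j}|$. Set
$$\beta_t=\Psi_t(\mathbf 1_B),\qquad \psi(s)=\mathrm E_s\big[\Psi_0\big((\mathbf 1_A(x_j))_j\big)\ \big|\ T>2k\big],$$
with $\psi(s)=0$ if the conditioning event is null. The Markov property and Jensen's inequality give
$$\sum_{t\le L-2k}\mathrm E\big[|\psi(s_t)-\beta_t|;\ T>t+2k\big]\le2\mathcal E.$$
Equivalently, $\int_0^1\mathcal E_\ell\,d\ell\le2\mathcal E$, where
$$\mathcal E_\ell=\sum_{t\le L-2k}\mathrm P\big(\mathbf 1\{\psi(s_t)>\ell\}\ne\mathbf 1\{\beta_t>\ell\},\ T>t+2k\big).$$

Let $\bar b_t=|B\cap[t,t+k)|/k$. For $0<\ell<\max_t\bar b_t$, let $t_\ell$ be the first $t$ with $\bar b_t>\ell$, and put $t_0=t_\ell-k+1$. Then $t_0>H-2k$. Also, $\beta_t\le\ell$ for $t<t_0$, and $\beta_t>\ell$ throughout $[t_0,t_\ell]$.

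**Step 4: a lower bound at each level.** We claim that
$$\mathcal E_\ell\ge\frac k{160}\,S_{t_\ell+2k}.\tag{A.4}$$
Suppose not, and write $S^*=S_{t_\ell+2k}$. Then $S^*>0$, so $t_\ell+2k<L$. The event $\mathcal C^*=\{T>t_\ell+2k+1\}$ has probability $S^*$.

At each time $t<T$ with $\psi(s_t)>\ell$, let an alarm ring independently with probability $\lambda=6/k$. Let $\sigma\le\infty$ be the time of the first alarm, and put
$$a_t=\mathrm P(\sigma=t,\ T>t+2k).$$
This sequence has the form required in Section A.1. Indeed, with $P_b$ the transition matrix of $\pi_b$ on $\mathcal S_0$, take
$$\Pi(s,s')=\big(1-\lambda\mathbf 1\{\psi(s)>\ell\}\big)P_b(s,s'),\qquad \varphi(s)=\lambda\mathbf 1\{\psi(s)>\ell\}\,\mathrm P_s(T>2k).$$

Early alarms satisfy
$$\mathrm P(\sigma<t_0,\ \mathcal C^*)\le\sum_{t<t_0}a_t\le6\mathcal E_\ell/k.$$
For late alarms, let $Z$ count the times $t\in[t_0,t_\ell]$ with $\psi(s_t)\le\ell$. Then $\mathrm E[Z;\mathcal C^*]\le\mathcal E_\ell$. If $Z<k/2$, the alarm has at least $k/2$ chances to ring in this interval. Hence
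$$\sum_{t>t_\ell}a_t\le\mathrm P(\sigma>t_\ell,\ \mathcal C^*)\le2\mathcal E_\ell/k+e^{-3}S^*.$$

The two bounds add up to less than $(0.05+e^{-3})S^*<0.1S^*$. So $(a_t)$ has mass at most $0.1S^*$ outside $[t_0,t_\ell]$. Its mass inside is at least $\mathrm P(t_0\le\sigma\le t_\ell,\ \mathcal C^*)\ge0.9S^*$. Lemma A.2 now yields
$$H/2\le H-n<2k+3k\sqrt n\le5k\sqrt n\le H/2.$$
This contradiction proves (A.4).

**Step 5: summation.** By the monotonicity of $S$, (A.2) and (A.4),
$$\sum_{t\in B}S_{t+2k}\le\sum_{t\ge0}\bar b_tS_{t+2k}\le\tau\int_0^{\max\bar b}S_{t_\ell+2k}\,d\ell\le\frac{320\,\tau}k\,\mathcal E.$$
By telescoping and (A.3),
$$\sum_{t\in B}(S_t-S_{t+2k})\le2kS_{t_*}\le\sqrt n\,\mathcal E.$$
Since $k\ge H/(20\sqrt n)$ and $\sqrt n\le\Lambda$, adding these bounds gives $Y\le C\Lambda\mathcal E$. ∎

### A.3. Proof of Theorem 3.2

For $t<H_0$, put $\omega_t=w\bar V$.

For $t\ge H_0$, work in $L^1(z)$. Consider the subspace of functions $u(x)-f_t$, where $f$ is finitely supported in $[H,\infty)$. By Theorem 3.1, the functional
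$$u-f\ \longmapsto\ \sum_{t\ge H_0}\sum_xz_t(x)w(x)\bar V(x)u(x)$$
is well defined on this subspace and has norm at most $C_0C_w\tau\Lambda$. By the Hahn–Banach theorem, it is represented by a function $\omega$ with that bound. Set $\omega_t(x)=0$ wherever $z_t(x)=0$.

Testing with $u=\mathbf 1_{\{x\}}$ gives (3.2) when $\gamma(x)>0$. When $\gamma(x)=0$, both sides of (3.2) vanish. Testing with $f=\mathbf 1_{\{t\}}$ gives (3.3) when $G_{t+1}>0$. When $G_{t+1}=0$, we have $\omega_t=0$. ∎

## B. Proofs of the theorems in Section 4

We use two elementary facts. First, Markov's inequality and the Markov property give $\mathrm P(T>t)\le2^{-\lfloor t/(2\tau)\rfloor}$.

Second, let $\Gamma(s,s')$ be the expected number of visits to $s'$ from $s$ under $\pi_e$. Stopping at the first visit to $s$ shows that $d_e(s)\Gamma(s,s')\le\Gamma(s,s)d_e(s')$. Therefore
$$\sum_sd_e(s)\Gamma(s,s')\le n\tau\,d_e(s').\tag{B.1}$$

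In Sections B.1–B.3, fix $I,I'\in\mathcal I$. They will be the pilot and the true instance, respectively. Primes mark the quantities of $I'$. Write $D=D(\nu_I,\nu_{I'})$, $\phi=\phi_I$ and $\Theta=C_w\tau\Lambda$, so that $|\phi|\le C\Theta$. Sums weighted by $y$, $y'$ or $z$ run over $(t,x)$.

### B.1. Stability

Let $K_t(\cdot|x)$ be the conditional law of $(r_t,o_t)$, and let $\varepsilon_t(x)=\|\sqrt{K_t(\cdot|x)}-\sqrt{K'_t(\cdot|x)}\|_2$. Expanding the squares gives
$$D^2=\sum\big[(\sqrt y-\sqrt{y'})^2+\sqrt{yy'}\,\varepsilon^2\big].$$
Since $\varepsilon^2\le2$, it follows that
$$\sum(\sqrt y-\sqrt{y'})^2\le D^2,\qquad\sum(y+y')\varepsilon^2\le2D^2.\tag{B.2}$$
Norms of $P(\cdot|x)$ are taken over $\mathcal S_0$. Each of $|R-R'|$, $\|\sqrt{gP}-\sqrt{g'P'}\|_2$ and $|\sqrt{g\gamma}-\sqrt{g'\gamma'}|$ is at most $\varepsilon$.

**Lemma B.1.** With $h(x)=\|\sqrt{P(\cdot|x)}-\sqrt{P'(\cdot|x)}\|_2$,
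$$\sum y\,|g'-g|\,\|P'-P\|_1\le C\Lambda^2D^2,\qquad J^2:=\sum_xd_e\big(h^2+(R'-R)^2\big)\le CC_w\Lambda^2D^2.$$

*Proof.* Let $\varrho(a,b)=|\sqrt a-\sqrt b|/\max(\sqrt a,\sqrt b)$. Put $u=\varrho(\gamma,\gamma')$ and $f=\varrho(g,g')$, so that $f_t=0$ for $t<H$. Whenever $g\gamma>0$,
$$|u-f|\le\varrho(g\gamma,g'\gamma')\le\varepsilon/\sqrt{g\gamma}.$$
The first inequality is trivial if $g'\gamma'=0$. Otherwise it is $|e^{-|a|}-e^{-|b|}|\le1-e^{-|a-b|}$, with $a=\frac12\ln(\gamma'/\gamma)$ and $b=\frac12\ln(g/g')$. Thus $\sum z(u-f)^2\le2D^2$.

Let $X^2=\sum zu^2$. Applying Theorem 3.1 to $u^2$ and $f^2$ gives
$$X^2\le C_0\Lambda\sum z|u-f|\big(2u+|u-f|\big)\le C\Lambda(XD+D^2),$$
so $X\le C\Lambda D$.

By Lemma A.1,
$$\sum_ty_t(x)-d_G(x)=\mathrm E[p_L(x);L<\infty]\le\mathrm E\sum_{t<L}p_t(x)=d_G(x).$$
Hence $\sum y\gamma u^2\le2X^2\le C\Lambda^2D^2$. The same bound holds for $\sum y'\gamma'u^2$, by symmetry. Now use $y\le2y'+2(\sqrt y-\sqrt{y'})^2$ and $(\sqrt\gamma-\sqrt{\gamma'})^2=\max(\gamma,\gamma')u^2$. Together with (B.2), these give
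$$\sum y\kappa^2\le C\Lambda^2D^2,\qquad\text{where }\kappa=\varepsilon+|\sqrt\gamma-\sqrt{\gamma'}|.\tag{B.3}$$

The identity
$$\sqrt{g'\gamma'}-\sqrt{g\gamma}=(\sqrt{g'}-\sqrt g)\sqrt\gamma+\sqrt{g'}(\sqrt{\gamma'}-\sqrt\gamma)$$
shows that $|\sqrt{g'}-\sqrt g|\sqrt\gamma\le\kappa$. The same identity with $P$ in place of $\gamma$ then gives $\sqrt{g'}\,h\le2\kappa$. Both bounds also hold with the instances exchanged. Consequently
$$|g'-g|\,\|P'-P\|_1\le|\sqrt{g'}-\sqrt g|(\sqrt\gamma+\sqrt{\gamma'})\cdot(\sqrt g+\sqrt{g'})h\le8\kappa^2.$$
Also $J^2\le C_w\sum yg(h^2+\varepsilon^2)\le5C_w\sum y\kappa^2$. Both claims follow from (B.3). ∎

### B.2. Bias

Let $Z=\sum_t\phi(t,x_t,r_t,o_t)$, summed over one record drawn from $I'$.

**Lemma B.2.** We have $|R_{\pi_e}+\mathrm E'Z-R'_{\pi_e}|\le C\tau\Theta\Lambda^2D^2$.

*Proof.* The mean of $\phi$ under $K_t(\cdot|x)$ is zero. Its mean under $K'_t(\cdot|x)$ is
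$$b_t(x)=v(R'-R)+wg'_t(P'-P)\big(V-\bar V(x)\big)+\omega_t(g'_t\gamma'-g_t\gamma),$$
and $|b|\le C\Theta\varepsilon$. We have $\mathrm E'Z=\sum y'b$. By (B.2) and the Cauchy–Schwarz inequality, $|\sum(y'-y)b|\le C\Theta D^2$.

In $\sum yb$, substitute $g'=g+(g'-g)$ in the second term, and
$$g'\gamma'-g\gamma=g(\gamma'-\gamma)+\gamma(g'-g)+(g'-g)(\gamma'-\gamma)$$
in the third. The contribution of $\gamma(g'-g)$ vanishes, since $g'_t=g_t$ for $t<H$ and (3.3) applies for $t\ge H$. Use (3.2) for the contribution of $g(\gamma'-\gamma)$, and Lemma B.1 for the products of differences. We obtain
$$\Big|\mathrm E'Z-\sum_xd_e\big(R'-R+(P'-P)V\big)\Big|\le C\Theta\Lambda^2D^2.\tag{B.4}$$

Put $U=V'-V$ and $\delta=R'-R+(P'-P)V'$. The Bellman equations give
$$U(s)=\sum_{s',a}\Gamma(s,s')\pi_e(a|s')\delta(s',a),\qquad R'_{\pi_e}-R_{\pi_e}=\sum_xd_e\delta.$$
In view of (B.4), it remains to bound $\sum_xd_e(P'-P)U$.

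We have $|\delta|\le|R'-R|+2\tau h$, and the rows of $\Gamma$ sum to at most $\tau$. The Cauchy–Schwarz inequality and (B.1) therefore give
$$\sum_xd_e\,P(U^2)\le\sum_sd_e(s)U(s)^2\le n\tau^2\sum_xd_e\delta^2\le Cn\tau^4J^2.$$
Also $|(P'-P)U|\le2h\sqrt{P(U^2)}+\tau h^2$. Hence
$$\Big|\sum_xd_e(P'-P)U\Big|\le C\sqrt n\,\tau^2J^2\le C\tau\Theta\Lambda^2D^2,\tag{B.5}$$
by Lemma B.1 and $\sqrt n\le\Lambda$. ∎

### B.3. Variance

Put
$$\mathcal V=C_w^2\tau^2\Big(1+\frac{n\tau^2}{H^2}e^{-H/(4\tau)}\Big).$$

**Lemma B.3.** We have $\mathrm E'Z^2\le C\mathcal V+CC_w^2\tau^5\Lambda^4D^2$.

*Proof.* We first bound the second moments of the three terms of $\phi$ under $\nu_I$.

The reward term contributes at most $\sum_xd_ev\le C_w\tau$.

For the next-state term, note that $\sum_xd_eP(V^2)\le\sum_sd_e(s)V(s)^2\le\sum_xd_e(R+PV)^2$. This gives
$$\sum_xd_e\big(P(V^2)-(PV)^2\big)\le\tau(1+2\tau)\le3\tau^2.\tag{B.6}$$
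So this term contributes at most $3C_w\tau^2$.

The last term contributes at most $\sum y\omega^2(1-g\gamma)$. Here $\sum_xy_t(1-g_t\gamma)$ is the probability that the record ends at step $t$. By Theorem 3.2, the contribution is at most
$$C_w^2\tau^2\big(1+C_0^2\Lambda^2\,\mathrm P(T>H_0)\big)\le C\mathcal V.$$
For $H\le\tau$ the last inequality is immediate. For $H>\tau$ it follows from the tail bound on $T$ and $(\ln2)/2>1/4$.

Thus $\sum\nu_I\phi^2\le C\mathcal V$, and so $\sum\nu_{I'}\phi^2\le C\mathcal V+C\Theta^2D^2$.

Under $I'$, the terms $\phi-b_t(x_t)$ are martingale differences. Their sum has second moment at most $\sum\nu_{I'}\phi^2$. For the remaining part of $Z$, Assumption 2.1 and (B.2) give
$$\mathrm E'\Big(\sum_t|b_t(x_t)|\Big)^2\le2(1+\tau)\|b\|_\infty\sum y'|b|\le C\tau^{3/2}\Theta^2D.$$
The right side is at most $CC_w^2\tau^2(1+\tau^3\Lambda^4D^2)$. Adding the bounds proves the lemma. ∎

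### B.4. Proof of Theorem 4.1

Let $\hat p$ be a binomial proportion from $m_1=\lfloor m/2\rfloor$ trials with mean $p$. Then
$$(\sqrt{\hat p}-\sqrt p)^2\le\min\{|\hat p-p|,\ (\hat p-p)^2/p\}.$$
Use the first bound when $p\le1/m_1$. Otherwise use the second, together with $\mathrm E(\hat p-p)^4\le4p^2/m_1^2$. In both cases the left side has $L^2$ norm at most $2/m_1$.

For each $t$ there are $2n(n+1)|\mathcal A|$ cells $(t,x,r,o)$. The cells with $t\ge t_1$ contribute at most $2\|(T-t_1)_+\|_{L^2}$ to the $L^2$ norm of $D(\hat\nu,\nu_{I'})^2$, where $I'$ is the true instance. This is at most $1/m$ for $t_1=\lceil C\tau\ln(m\tau)\rceil$.

By Minkowski's inequality and the choice of $\hat I$, the distance $D=D(\nu_{\hat I},\nu_{I'})$ therefore satisfies
$$(\mathrm ED^4)^{1/2}\le C\epsilon_m,\qquad\epsilon_m=\frac{n^2|\mathcal A|\tau\ln(m\tau)}m.$$
Condition on the first half of the data, and apply Lemmas B.2 and B.3 with $I=\hat I$. Using $\tau/m\le\epsilon_m$, we get
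$$\mathrm E(\hat R_m-R'_{\pi_e})^2\le C\mathcal V/m+CC_w^2\tau^4\Lambda^6\epsilon_m^2.$$
Finally, $H\wedge\tau\ge2n$ implies $\Lambda\le\tau/\sqrt n$. Substituting this gives the stated bound. ∎

### B.5. Proof of Theorem 4.2

We use the two-point method (Tsybakov, 2009, Chapter 2). If the laws of one record under two instances have Kullback–Leibler divergence at most $1/(2m)$, then every estimator has MSE at least $1/16$ of the squared difference of the returns under one of them.

Throughout, all actions have the same effect, $\pi_b=\pi_e$, and all rewards equal one. Note that $\tau\ge4$.

For the term $\tau^2/m$, take one reachable state and no truncation. Compare the absorption probabilities $1/\tau$ and $(1+\delta)/\tau$, with $\delta=1/(2\sqrt m)$. The divergence is at most $2\delta^2$, and the returns differ by at least $\tau\delta/2$.

For the other term, take $q$, $\alpha$, $t_0$ and $N$ from Example 3.1. Put $\Delta=t_0/\sqrt{n-1}$ and
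$$b_t=\begin{cases}\mathrm P(N\le t),&t<t_0,\\ \mathrm P(N>t),&t\ge t_0.\end{cases}$$
A geometric variable with parameter $\alpha$ has fourth central moment at most $9/\alpha^4$. Hence $\mathrm E(N-t_0)^4\le12\Delta^4$, and $b_t\le\min\{1,12\Delta^4/|t-t_0|^4\}$. Since $\Delta\ge1$, it follows that
$$\Sigma:=\sum_t\sqrt{b_t}\le C\Delta\le CH/\sqrt n.$$
For $t<H$ we have $b_t\le\binom H{n-1}\alpha^{n-1}\le(e/55)^{n-1}\le e^{-3(n-1)}$. As $\tau\le e^nH$, this gives
$$\tau\sum_{t<H}b_t\le H^2e^{3-2n}\le H^2/n.$$

**The two instances.** Set $\eta_t=\sqrt{b_t}/(2\Sigma)$ for $t\ge H$, and $\eta_t=0$ for $t<H$. Let $\delta=c_1\sqrt n/(H\sqrt m)$, where $c_1\le1$ is a small absolute constant. The hypotheses give $\delta\le1/(2n\tau)$. Conditionally on survival, both instances move as in Example 3.1. Their remaining parameters are:

| | $\gamma(s)$ | $g_t$ |
|---|---|---|
| $I_0$ | $q(1-\delta\mathbf 1\{s=n\})$ | $1-\eta_t$ |
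| $I_1$ | $q$ | $(1-\eta_t)(1-\delta\mathbf 1\{t\ge t_0\})$ |

Both satisfy Assumption 2.1. Since $\sum_t\eta_t\le1/2$, both have $G_{t+1}\ge\frac12(1-\delta(t+1))$. By (B.1), $\sum_t(t+1)p_t(x)\le n\tau d_e(x)$. Thus $d_G\ge d_e/4$, and both instances lie in $\mathcal I$.

**Their divergence.** The probabilities $g_t\gamma(s)$ that the record continues differ only when $\mathbf 1\{s=n\}\ne\mathbf 1\{t\ge t_0\}$. At time $t$, such a step is recorded with probability at most $b_t$.

At such a step, the two probabilities differ by at most $\delta$. Each is at least $3/16$, and each has complement at least $\max(\eta_t,1/\tau)$. The chain rule and the $\chi^2$ bound for Bernoulli laws give
$$\mathrm{KL}\le6\delta^2\Big(\tau\sum_{t<H}b_t+\sum_{t\ge H}\frac{b_t}{\eta_t}\Big)\le6\delta^2\Big(\frac{H^2}n+2\Sigma^2\Big)\le\frac{Cc_1^2}m.$$
This is at most $1/(2m)$ when $c_1$ is small enough.

**Their returns.** By Jensen's inequality, the difference of the returns is
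$$\mathrm Eq^N\Big(\frac1{1-q}-\frac1{1-q(1-\delta)}\Big)\ge\frac38\,q^{t_0}\delta\tau^2\ge\frac38\,e^{-110H/\tau}\delta\tau^2.$$
The two-point method gives the second term of the theorem. The larger of the two lower bounds is at least their average, which completes the proof. ∎

### B.6. Proof of Theorem 4.3

Take $L=\infty$ and $\pi_b=\pi_e$, let all actions have the same effect, and start at state $1$. The reward is one at state $n$ and zero elsewhere.

At each step the chain is absorbed with probability $1/\tau$. From a state $i<n$, it attempts to move to $i+1$ with probability $k/\tau$. With the remaining probability it stays where it is. Attempts from $i<n-1$ succeed. The attempt from $n-1$ succeeds with probability $\frac12\pm\delta$, where $\delta\le\frac14$, and leads to absorption if it fails.

Both instances lie in $\mathcal I$, and their returns differ by $2\delta\tau(k/(k+1))^{n-1}$. The result of the last attempt is visible by time $H$ with probability at most
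$$\binom H{n-1}\Big(\frac k\tau\Big)^{n-1}\le\rho:=\Big(\frac{ekH}{(n-1)\tau}\Big)^{n-1}.$$
The divergence between the laws of one cut record is therefore at most $C\delta^2\rho$. Take $\delta^2=c\min\{1,1/(m\rho)\}$ and apply the two-point method. ∎
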